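\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ord}{\mathrm{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}

\title{Nontrivial MAP Inference for Determinantal Point Processes\\ Is as Hard as Matrix Multiplication in Real Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy algorithms for maximum a posteriori (MAP) inference in determinantal point processes (DPPs) have been accelerated several times. This paper shows where the acceleration must stop. We consider randomized algorithms that use real arithmetic, comparisons, square roots, and logarithms, and whose operation count is bounded independently of the entries of the $n\times n$ kernel. For unconstrained maximization of a non-negative log-determinant, a random set is a $1/4$-approximation. We prove that every constant ratio above $1/4$ requires $\Omega(n^\omega)$ operations, where $\omega$ is the matrix-multiplication exponent, \emph{even if the inverse of the kernel is supplied for free}. The ratio $1/2$ is attainable with $n^{\omega+\mathrm{o}(1)}$ operations. Under a cardinality constraint $k\le n/2$, it takes $\Omega(k^\omega)$ operations to improve on random selection by an additive constant in the ratio, to approximate the largest determinant within any finite factor, or to sample from the $k$-DPP. These bounds need no complexity assumption. The hard kernels are ill-conditioned, and we complement them with a nearly linear-time $(1/2-\eps)$-approximation for the unconstrained problem on kernels of bounded condition number.
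\end{abstract}

\section{Introduction}
A determinantal point process (DPP) with kernel $L\in\R^{n\times n}$ gives each subset $S$ of $n$ items a probability proportional to the principal minor $\det L[S]$, and is a standard model of diverse selection~\cite{KT12}. Finding the most probable subset, called \emph{MAP inference}, is NP-hard. In practice one applies a greedy-type algorithm to the submodular function $f(S)=\log\det L[S]$.

Much work has gone into making these algorithms fast. Chen et al.~\cite{Chen18} implemented \textsc{Greedy} by an incremental Cholesky factorization. Hemmi, Oki, Sakaue, Fujii, and Iwata~\cite{Hemmi22} showed that the rows of this factorization can be updated lazily. For the unconstrained problem, they used Jacobi's complementary minor formula to run \textsc{DoubleGreedy}~\cite{BFNS15} in $\Ord(n^3)$ time: their algorithm first inverts $L$ and then factorizes a submatrix of $L$ and a submatrix of $L^{-1}$.

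These algorithms compute marginal gains exactly, although their guarantee is only a constant fraction of the \emph{logarithm} of the optimum. One may therefore hope to get a similar guarantee far more cheaply, by sketching, by sampling, or at least by reading off an inverse that has already been computed. To our knowledge, nothing has ruled out an $\Ord(n^2)$-time algorithm of this kind, whatever the value of the matrix-multiplication exponent $\omega$.

\textbf{Our main contribution} is to prove that, in real arithmetic, doing noticeably better than an algorithm that ignores its input is as hard as matrix multiplication. The lower bounds hold for randomized algorithms with arithmetic operations, comparisons, square roots, and logarithms. Linear operations and the inverse of the input matrix are free. Our results are as follows.

\begin{enumerate}
\item An algorithm of cost less than $q^\omega/3$ sees only the two ends of the spectrum. On almost every kernel with sufficiently separated eigenvalues, its output is unchanged by any rotation that fixes the top $3q$ and the bottom $3q$ eigenvectors (Theorem~\ref{thm:main}).
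\item Under a cardinality constraint $k$ with $L\succeq I$, a random set has ratio $k/n$. The ratio $k/n+\eps$ costs $\Omega((\eps k)^\omega)$ (Theorem~\ref{thm:card}). The exponent is tight for $n=\Ord(k)$ and constant ratios below $1-1/\ee$. For $n\ge2k$, approximating the determinant itself within any finite factor costs $\Omega(k^\omega)$, and so does sampling from a $k$-DPP (Theorem~\ref{thm:det}).
\item Without constraints and with $f\ge0$, a random set has ratio $1/4$. The ratio $1/4+\eps$ costs $\Omega((\eps n)^\omega)$, and so does the ratio $\eps$ for deterministic algorithms (Theorem~\ref{thm:unc}). A recursive form of the algorithm of~\cite{Hemmi22} attains $1/2$ in $n^{\omega+\mathrm{o}(1)}$ operations. Hence the optimal exponent is exactly $\omega$ for every constant ratio in $(1/4,1/2]$.
\item If $f\ge0$ and the spectrum of $L$ lies in a known interval $[\mu,\kappa\mu]$, the unconstrained ratio $1/2-\eps$ is attainable in expected time $\nnz(L)\,\mathrm{poly}(\kappa/\eps)\log n$ (Theorem~\ref{thm:stale}). Here $\nnz(L)$ is the number of non-zero entries.
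\end{enumerate}

The lower bounds concern operation counts that depend on the dimensions alone, such as those in~\cite{Chen18,Hemmi22}. We give no bound on the condition number of the hard kernels. Thus our lower bounds do not apply to running times that grow with the condition number or the bit length. The fourth result shows that some such restriction is necessary if $\omega>2$.

\subsection{Related work}
Known hardness results for DPP MAP inference concern ratios that are out of reach in polynomial time. Ohsaka~\cite{Ohsaka22} showed that unconstrained log-determinant maximization is NP-hard to approximate within a factor of $5/4$ and that the determinant is exponentially inapproximable. Nikolov~\cite{Nikolov15} gave an $\ee^k$-approximation of the determinant. Anari et al.~\cite{ALV22} sample approximately from a $k$-DPP in $\tilde\Ord(nk^{\omega-1})$ time. Iterative linear algebra was applied to \textsc{Greedy} by Han et al.~\cite{Han17} and to \textsc{DoubleGreedy}, one item at a time, by Li et al.~\cite{LSJ16}.

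Computing the determinant exactly~\cite{BS83} and computing a basis of the null space~\cite{BKL91} have exponent $\omega$. For approximate linear algebra, there are lower bounds conditional on the hardness of triangle detection~\cite{Musco18} or of rank computation~\cite{BV21}, and lower bounds on matrix--vector queries~\cite{DEM26}. A recent preprint~\cite{OpenAI26} gives $\omega\le9/4$. Our results do not depend on the value of $\omega$.

The closest work is that of Andrews~\cite{Andrews22}. He proved that computing a non-zero polynomial that vanishes on all matrices of rank less than $r$ is as hard as multiplying matrices of order $\Omega(r)$. His proof degenerates the polynomial to a product of leading principal minors, following Andrews and Forbes~\cite{AF22}, and finds the matrix multiplication tensor in that product. Lemma~\ref{lem:weights} follows this plan. His theorem is about polynomials in the entries of one matrix, so it covers neither square roots and logarithms nor a free inverse, all of which the algorithm of~\cite{Hemmi22} uses. We handle the first two by asymptotic expansions and analytic continuation, and the third by complex perturbations whose square is zero.

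\section{Background}
Let $[n]=\{1,\dots,n\}$, and write $i'=n+1-i$ for $i\in[n]$. The submatrix of $L$ with rows $S$ and columns $T$ is $L[S,T]$. We put $L[S]=L[S,S]$ and $\det L[\emptyset]=1$. The standard basis vectors are $e_1,\dots,e_n$.

\paragraph{DPP MAP inference.}
All kernels in this paper are positive definite. We maximize $f(S)=\log\det L[S]$, either over all $S\subseteq[n]$ or subject to $|S|\le k$, and $\OPT$ denotes the maximum. An algorithm has \emph{ratio} $r$ on a class of kernels if its output satisfies $\E f(S)\ge r\cdot\OPT$ for every kernel in the class. The $k$-DPP is the distribution on $k$-element sets with probabilities proportional to $\det L[S]$.

\paragraph{Submodular function maximization.}
The marginal gain $f_i(S)=f(S\cup\{i\})-f(S)$ of $i\notin S$ is non-increasing in $S$. It equals $\log(L/S)_{i,i}$, where
\[
L/S=L-L[[n],S]\,L[S]^{-1}L[S,[n]]
\]
is the Schur complement. If $f\ge0$, a uniformly random set has ratio $1/4$~\cite{FMV11}, and \textsc{DoubleGreedy} has ratio $1/2$~\cite{BFNS15}. If $L\succeq I$, then $f$ is monotone and a uniformly random $k$-set has ratio $k/n$.

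\subsection{Model of computation}
As in~\cite{Hemmi22}, we distinguish two input settings. In the \emph{$L$-input setting}, the algorithm receives $L$ and $L^{-1}$. In the \emph{$B$-input setting}, it receives a square matrix $B$ with $L=B^\top B$, and $B^{-1}$. All our lower bounds hold in each setting.

A deterministic algorithm for given $n$ and $k$ is a finite tree whose leaves are labeled by feasible sets. Each internal node specifies a rational number $\rho$ and an \emph{argument} $\ell$, which is a real affine combination of the input entries and of the values produced at the ancestors of the node. A \emph{step} evaluates $\ell$ and moves to one of three children according to its sign. If $\ell\ne0$, it also produces the two values $|\ell|^\rho$ and $\log|\ell|$. The \emph{cost} is the depth of the tree. A randomized algorithm is a family of trees indexed by a random seed, with output measurable in the seed and the input. Its cost is the largest depth.

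Since $4xy=(x+y)^2-(x-y)^2$, a multiplication, division, square root, logarithm, or comparison takes at most three steps. Additions and multiplications by constants are free. The constants may depend on the seed, so random linear sketches are free too. The model does not include exponentials or rounding to integers.

\subsection{Border rank of matrix multiplication}
The \emph{rank} of a trilinear form in $X,Y,Z$ over $\C$ is the least number of terms needed to write it as a sum of products $u(X)v(Y)w(Z)$ of linear forms. We use the following form of Bini's theorem. The exponent $\omega$ is the same over $\R$ and $\C$.

\begin{prop}[{\cite{Bini80}; see \cite[Chapters 15 and 20]{BCS97}}]\label{prop:bini}
If $\sum_{i,j,l\in[q]}X_{i,j}Y_{i,l}Z_{j,l}$ is a limit of complex trilinear forms of rank at most $r$, then $r\ge q^\omega$.
\end{prop}

\section{Fast algorithms see only extreme eigenvectors}\label{sec:main}
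Let $\cA=\{a\in\R^n\mid a_1>\dots>a_n\}$. For $a\in\cA$ and $s>1$, put
\[
D=D(s,a)=\diag(s^{a_1},\dots,s^{a_n}).
\]
All limits are taken as $s\to\infty$. Fix an integer $q\ge1$ with $6q<n$. We call the first $3q$ and the last $3q$ columns of a matrix its \emph{outer columns}.

\begin{thm}\label{thm:main}
Consider a deterministic algorithm of cost $N<q^\omega/3$ whose input is a pair $(M,M^{-1})$. For almost every orthogonal matrix $Q$ and almost every $a\in\cA$, there is a set $\hat S$ with the following property. If orthogonal matrices $Q_s$ converge to a matrix with the same outer columns as $Q$, then the algorithm returns $\hat S$ on $M=Q_sD(s,a)Q_s^\top$ for all sufficiently large $s$.
\end{thm}

We study the algorithm on the inputs $M=gDg^\top$, where $g$ is any invertible matrix. Each argument turns out to be asymptotic to a product of powers of the Cholesky pivots, taken in the eigenbasis. If these powers differ between the two ends of the spectrum in many places, the algorithm can multiply matrices (Section~\ref{sec:pivots}). Otherwise, its comparisons cannot depend on the eigenvectors in between (Section~\ref{sec:proof}). We pad the tree with zero arguments so that every path has $N$ steps.

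\subsection{Leading terms}
A \emph{base point} is a pair $x=(Q,a^\circ)$, where $Q$ is orthogonal and the entries of $a^\circ\in\cA$ are linearly independent over $\mathbb{Q}$. A \emph{monomial} is a function of $(s,a)$ of the form
\[
m=s^{\langle\lambda,a\rangle}(\log s)^{\beta_1}(\log\log s)^{\beta_2}\cdots
\]
with finitely many factors, $\lambda\in\mathbb{Q}^n$, and $\beta_j\in\mathbb{Q}$. We call $\lambda$ its \emph{weight}. Every monomial other than $1$ tends to $0$ or to $\infty$, uniformly for real $a$ in some neighborhood of $a^\circ$. Write $m\prec\tilde m$ if $m/\tilde m\to0$ there. This is a total order.

Let $\cZ\subseteq\mathrm{GL}_n(\C)\times\{a^\circ\}$ be a connected set containing $x$. An \emph{expansion along $\cZ$} is an expression
\[
m_0\,G(m_1,\dots,m_p,g,a),
\]
where $m_0,\dots,m_p$ are monomials, $m_1,\dots,m_p\prec1$, and $G$ is holomorphic near $\{0\}\times\cZ$. Near each point of $\cZ$, it defines a function of complex $g$, real $a$, and large $s$.

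\begin{lem}\label{lem:expansion}
\begin{enumerate}
\item[(a)] The entries of $gDg^\top$ and of its inverse are expansions along $\cZ$, and so are affine combinations of expansions.
\item[(b)] An expansion $\ell$ either vanishes near every point of $\cZ$, or can be written as
\begin{equation}\label{eq:leading}
\ell=m\bigl(c(g,a)+\tilde G(\tilde m_1,\tilde m_2,\dots,g,a)\bigr).
\end{equation}
Here $m$ is a monomial, the finitely many monomials $\tilde m_j$ satisfy $\tilde m_j\prec1$, the functions $c$ and $\tilde G$ are holomorphic near $\cZ$ and $\{0\}\times\cZ$, $\tilde G(0,g,a)=0$, and $c$ is not identically zero near $x$.
\item[(c)] If $c$ equals a non-zero real constant of sign $\sigma$ on $\cZ$, then the principal values $(\sigma\ell)^\rho$ for $\rho\in\mathbb{Q}$ and $\log(\sigma\ell)$ are expansions along $\cZ$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) A sum of expansions becomes an expansion once the largest prefactor $m_0$ is taken out. The input entries are sums of terms $s^{\pm a_i}$ times holomorphic functions on $\mathrm{GL}_n(\C)$.

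(b) Write $G=\sum_\alpha G_\alpha(g,a)\,\mathbf m^\alpha$, where $\alpha\in\mathbb{Z}_{\ge0}^p$ and $\mathbf m^\alpha=\prod_jm_j^{\alpha_j}$. Increasing an entry of $\alpha$ strictly decreases $\mathbf m^\alpha$. By Dickson's lemma, every subset of $\mathbb{Z}_{\ge0}^p$ has finitely many minimal elements. Hence each monomial $\mu$ equals $\mathbf m^\alpha$ for finitely many $\alpha$, and every non-empty set of monomials $\mathbf m^\alpha$ has a largest element.

Let $c_\mu$ be the sum of the $G_\alpha$ with $\mathbf m^\alpha=\mu$. Since $\cZ$ is connected, $c_\mu$ vanishes near $\cZ$ if it vanishes near $x$. If all $c_\mu$ vanish, so does $\ell$. Otherwise, let $\mu$ be the largest monomial with $c_\mu\ne0$. Let $\alpha^1,\dots,\alpha^r$ be the minimal elements of $\{\alpha\mid\mathbf m^\alpha\prec\mu\}$, and assign each $\alpha$ in this set to the first $\alpha^j$ with $\alpha^j\le\alpha$. Absolute convergence gives
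\[
G=\mu\Bigl(c_\mu+\sum_{j=1}^r\frac{\mathbf m^{\alpha^j}}{\mu}\,G^{(j)}(m_1,\dots,m_p,g,a)\Bigr)
\]
with $G^{(j)}$ holomorphic near $\{0\}\times\cZ$. This has the form~\eqref{eq:leading}.

(c) The function $\sigma(c+\tilde G)$ has positive real part near $\{0\}\times\cZ$, so its power and logarithm are holomorphic there. Also, $m^\rho$ is a monomial, and $\log m=\langle\lambda,a\rangle\log s+\beta_1\log\log s+\cdots$ is an expansion.
\end{proof}

We call $m$ and $c$ in~\eqref{eq:leading} the \emph{leading monomial} and the \emph{leading coefficient}. They satisfy $\ell/m\to c$ uniformly near each point of $\cZ$. They are determined by the values of $\ell$ on any open set of real pairs $(g,a)$, because a quotient of two distinct monomials cannot have a finite non-zero limit on an open set of vectors $a$.

Lemma~\ref{lem:expansion} lets us \emph{trace} the algorithm along $\cZ$, starting at the root. If the current argument vanishes, we move to the child for the sign zero. If its leading coefficient is a non-zero real constant on $\cZ$, we move to the child for its sign and record the two new values as expansions. Otherwise, the trace is \emph{stuck}. By induction, the trace agrees with the actual execution for all real $(g,a)$ near any real point of $\cZ$ and all large $s$. In particular, $c(x)$ is always real. We call $x$ \emph{regular} if the trace along $\cZ=\{x\}$ reaches a leaf, that is, if it never meets a leading coefficient with $c(x)=0$.

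Arguments depend on $(g,a,s)$ only through $gDg^\top$. This forces a symmetry.

\begin{lem}\label{lem:symmetry}
Let $\ell$ be a non-zero argument met by the trace along $\cZ$, possibly the one at which it is stuck. Let $c$ be its leading coefficient and $\lambda$ the weight of its leading monomial $m$. For every upper triangular matrix $U$, we have, near $\cZ$,
\begin{equation}\label{eq:symmetry}
\frac{\mathrm d}{\mathrm d\tau}\,c(g\ee^{\tau U},a)\Big|_{\tau=0}=2\Bigl(\sum_i\lambda_iU_{i,i}\Bigr)c(g,a).
\end{equation}
\end{lem}

\begin{proof}
By the identity theorem, it suffices to consider real $(g,a)$ near $x$. Let $b$ be a real matrix near $I$.

If $b$ is diagonal, then $(gb,a)$ and $(g,\tilde a)$ give the same input, where $\tilde a_i=a_i+2\log b_{i,i}/\log s$. We have $\tilde a\to a$ and $m(s,\tilde a)=m(s,a)\prod_ib_{i,i}^{2\lambda_i}$. Hence $c(gb,a)=c(g,a)\prod_ib_{i,i}^{2\lambda_i}$.

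If $b$ is upper triangular with unit diagonal, then $D^{-1/2}bD^{1/2}\to I$. So the lower triangular Cholesky factor $C$ of $D^{-1/2}bDb^\top D^{-1/2}$ tends to $I$. The matrix $\tilde b=D^{1/2}CD^{-1/2}$ also tends to $I$, since this conjugation shrinks the entries below the diagonal. Moreover, $\tilde bD\tilde b^\top=bDb^\top$. Hence $(gb,a)$ and $(g\tilde b,a)$ give the same input, and $c(gb,a)=c(g,a)$.

Differentiation proves~\eqref{eq:symmetry} for diagonal and for strictly upper triangular $U$, and both sides are linear in $U$.
\end{proof}

\begin{lem}\label{lem:regular}
Almost every pair of an orthogonal matrix and a vector in $\cA$ is a regular base point.
\end{lem}

\begin{proof}
Almost every pair is a base point. Let $\mathcal B_t$ be the set of base points $x$ whose trace along $\{x\}$ is stuck at step $t$. Take $x=(Q,a^\circ)\in\mathcal B_t$, with leading coefficient $c$ at that step. On a real neighborhood of $x$, the actual $t$th argument divided by $m$ tends to $c$. By the uniqueness of leading coefficients, $c$ vanishes at every point of $\mathcal B_t$ near $x$.

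By the QR decomposition, each real $g$ near $Q$ is an orthogonal matrix near $Q$ times $\ee^U$ for a small upper triangular $U$. Hence~\eqref{eq:symmetry} shows that the analytic function $c$ is not identically zero near $x$ when $g$ is restricted to orthogonal matrices. So $\mathcal B_t$ has measure zero near each of its points, and therefore has measure zero.
\end{proof}

\subsection{Cholesky pivots and matrix multiplication}\label{sec:pivots}
Fix a regular base point $x=(Q,a^\circ)$. Let $t$ range over the steps of its trace that have non-zero arguments $\ell_t$, with leading monomials $m_t$, weights $\lambda^{(t)}$, leading coefficients $c_t$, and signs $\sigma_t$.

\begin{lem}\label{lem:weights}
If $N<q^\omega/3$, there is $l\in\{2q+1,\dots,3q\}$ such that $\lambda^{(t)}_l=\lambda^{(t)}_{l'}$ for every $t$.
\end{lem}

\begin{proof}
Suppose not. Then a generic real combination $\nu=\sum_t\eta_t\lambda^{(t)}$ satisfies $\nu_l\ne\nu_{l'}$ for all these $l$. We compute the cubic Taylor term of
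\[
h=\sum_t\eta_t\log(\sigma_t\ell_t)
\]
along a family of inputs in two ways.

\emph{The family.} For small $X,Y,Z\in\C^{q\times q}$, put
\[
A=\begin{bmatrix}O&X&Y\\X^\top&O&Z\\Y^\top&Z^\top&O\end{bmatrix},\qquad E=PAP^\top,
\]
where $P\in\C^{n\times3q}$ has columns $e_u+\sqrt{-1}\,e_{u'}$ for $u\in[3q]$. Then $E$ is symmetric with zero diagonal. Since $P^\top P=O$, we have $E^2=O$. Write $I+E=CC^\top$, where $C$ is lower triangular, holomorphic in $A$, and equal to $I$ at $A=O$. Set $a=a^\circ$ and $g=QD^{1/2}CD^{-1/2}$. For small $A$, the matrix $g$ is near $Q$ for all $s>1$, and it converges uniformly to $Q\diag(C_{1,1},\dots,C_{n,n})$. The two input matrices are
\[
gDg^\top=QD^{1/2}(I+E)D^{1/2}Q^\top,\qquad (gDg^\top)^{-1}=QD^{-1/2}(I-E)D^{-1/2}Q^\top .
\]
\emph{Both} are affine in $A$.

\emph{The cubic term for a fixed large $s$.} Let $u_t$ be the linear Taylor term of $\ell_t$ at $A=O$. We claim that every argument and every value has its quadratic term in the span of the $u_t^2$, and has a cubic term of the form $\sum_tu_t^2w_t$ with linear forms $w_t$. This holds for the inputs and is preserved by affine combinations. Suppose that $\ell_t$ has quadratic and cubic terms $p_2$ and $p_3$ of this form, and let $\varphi$ be holomorphic at $\ell_t|_{A=O}$. The corresponding terms of $\varphi(\ell_t)$ are
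\[
\varphi'p_2+\tfrac12\varphi''u_t^2\qquad\text{and}\qquad\varphi'p_3+\varphi''u_tp_2+\tfrac16\varphi'''u_t^3,
\]
which proves the claim by induction. The part of $u^2w$ that is trilinear in $X,Y,Z$ is $2(u_Xu_Yw_Z+u_Xw_Yu_Z+w_Xu_Yu_Z)$, where subscripts denote the components of a linear form. So the trilinear part of $h$ has rank at most $3N$.

\emph{The cubic term in the limit.} By Lemma~\ref{lem:symmetry}, $\ell_t/m_t$ converges to $c_t(x)\prod_w(C_{w,w}^2)^{\lambda^{(t)}_w}$, uniformly for small complex $A$. Hence the non-constant Taylor coefficients of $h$ converge to those of $\sum_w\nu_w\log C_{w,w}^2$. With $E_w=E[[w-1]]$ and $y=E[[w-1],\{w\}]$, the $w$th pivot is
\[
C_{w,w}^2=1-y^\top(I+E_w)^{-1}y=1-y^\top y+y^\top E_wy+\Ord(\|A\|^4).
\]
The cubic term of the limit is therefore
\[
2\sum_{u<v<w}\nu_wE_{u,v}E_{u,w}E_{v,w}.
\]
A non-zero summand comes from indices $i\le q<j\le2q<l\le3q$ and a choice of one element from each of $\{i,i'\}$, $\{j,j'\}$, and $\{l,l'\}$. Its product of entries of $E$ is $A_{i,j}A_{i,l}A_{j,l}$, times $-1$ for each primed choice. Note that $i<j<l<l'<j'<i'$. The four choices that contain $i'$ all have coefficient $\nu_{i'}$ and cancel. The two that contain $i$ and $j'$ cancel likewise. What remains is
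\[
2\sum_{i,j,l}(\nu_l-\nu_{l'})A_{i,j}A_{i,l}A_{j,l}.
\]
After rescaling the columns of $Z$, this is the form in Proposition~\ref{prop:bini}. Thus $3N\ge q^\omega$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
By Lemma~\ref{lem:regular}, we may assume that $x=(Q,a^\circ)$ is a regular base point. Let $\hat S$ be the label of the leaf reached by its trace. Take $l$ from Lemma~\ref{lem:weights} and put $J=\{l,\dots,l'\}$. Let $\mathrm{SL}_J$ be the group of complex matrices of determinant one that agree with $I$ outside the block $J\times J$. It is connected. We trace the algorithm along
\[
\cZ=Q\,\mathrm{SL}_J\times\{a^\circ\}
\]
and show that the trace is never stuck. The argument is the standard reduction to $\mathrm{SL}_2$ from the Borel--Weil theorem.

Suppose that the trace has reached a non-zero argument. Near $x$, its leading coefficient $c$ and weight $\lambda$ are those of the trace along $\{x\}$. So $c(x)$ is real and non-zero, and $\lambda_l=\lambda_{l'}$. Fix $(g,a^\circ)\in\cZ$ and $i,i+1\in J$. Consider the holomorphic function $\gamma\mapsto c(g\gamma,a^\circ)$ on the copy of $\mathrm{SL}_2(\C)$ in the coordinates $i$ and $i+1$. Integrating~\eqref{eq:symmetry} shows that it is invariant under right multiplication by upper triangular matrices with unit diagonal. Hence it is a holomorphic function $\phi$ of the first column $v\in\C^2\setminus\{0\}$ of $\gamma$. Integrating~\eqref{eq:symmetry} for $U=\diag(1,-1)$ gives
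\[
\phi(\ee^\tau v)=\ee^{2\tau(\lambda_i-\lambda_{i+1})}\phi(v).
\]
By Hartogs' theorem, $\phi$ extends holomorphically to the origin. Letting $\tau\to-\infty$, we see that $\phi=0$ if $\lambda_i<\lambda_{i+1}$, and that $\phi$ is constant if $\lambda_i=\lambda_{i+1}$.

Taking $g=Q$ excludes the first case, so $\lambda_l\ge\lambda_{l+1}\ge\dots\ge\lambda_{l'}$. The two ends are equal, and thus the second case holds for every $i$ and every $g$. These copies of $\mathrm{SL}_2(\C)$ generate $\mathrm{SL}_J$. Hence $c$ equals $c(x)$ on all of $\cZ$, and the trace continues. It ends at the leaf labeled $\hat S$.

Finally, let $Q_s\to\tilde Q$, where $\tilde Q$ has the same outer columns as $Q$. Negating a non-outer column of $Q_s$ does not change the input, so we may assume that $\det\tilde Q=\det Q$. Then $Q^\top\tilde Q\in\mathrm{SL}_J$, and $(\tilde Q,a^\circ)$ is a real point of $\cZ$. For large $s$, the execution on $Q_sDQ_s^\top$ follows the trace and returns $\hat S$. \qed

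\section{Lower bounds for DPP MAP inference}
\subsection{Hiding an instance behind its extreme eigenvectors}
We start from an easy instance, permute its items at random, and move its extreme eigenvectors to a random position. The last operation has low rank, so it changes the objective little, but it makes the permutation invisible.

A \emph{template} consists of a non-empty bounded open set $\cA_0\subseteq\cA$ and kernels $H_s=\Gamma_sD(s,a)\Gamma_s^\top$ for $a\in\cA_0$, where $\Gamma_s$ is orthogonal and $\Gamma_s\to I$. We require that, up to a common scalar factor tending to $1$, the entries of $H_s$ are finite linear combinations of real powers of $s$. Put
\[
\varphi(S)=\lim_{s\to\infty}\frac{\log\det H_s[S]}{\log s}.
\]

\begin{lem}\label{lem:hide}
Let $q\ge1$ and $6q<n$. Fix a template and a randomized algorithm of cost less than $q^\omega/3$, in either input setting. Draw an orthogonal matrix $Q$ and a vector $a\in\cA_0$ uniformly and independently. There are kernels $L_s^\pi$, determined by $Q$, $a$, and a permutation $\pi$ of $[n]$, and a set $\hat S$, determined by $Q$, $a$, and the seed, such that almost surely the following hold for every $\pi$.
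\begin{enumerate}
\item[(a)] The kernel $L_s^\pi$ has eigenvalues $s^{a_1},\dots,s^{a_n}$, and the algorithm returns $\hat S$ on it for all large $s$.
\item[(b)] For every $S$, the limit $\psi(S)=\lim\log\det L^\pi_s[S]/\log s$ exists and satisfies
\[
0\le\psi(S)-\varphi(\pi^{-1}(S))\le12q(a_1-a_n).
\]
\end{enumerate}
\end{lem}

\begin{proof}
For unit vectors $u\ne-v$, the matrix
\[
R(u,v)=I-\frac{(u+v)(u+v)^\top}{1+\langle u,v\rangle}+2vu^\top
\]
is the product of the reflections along $v$ and $u+v$. It maps $u$ to $v$, fixes $\{u,v\}^\perp$, and equals $I$ if $u=v$. Let $i_1,\dots,i_{6q}$ be the outer indices. For an orthonormal frame $F=(v_1,\dots,v_{6q})$, define $R_0=I$ and $R_j=R(R_{j-1}e_{i_j},v_j)R_{j-1}$. The $j$th factor fixes $v_1,\dots,v_{j-1}$. So $R_F=R_{6q}$ has outer columns $F$, and $R_F-I$ has rank at most $12q$.

The entries of $R_F$ are rational functions of $F$. They are defined at the standard frame $F_0=(e_{i_1},\dots,e_{i_{6q}})$, where $R_{F_0}=I$. Since $6q<n$, the frames form a connected analytic manifold. Hence a rational function that is defined and non-zero at $F_0$ is defined and non-zero almost everywhere.

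Let $\Pi$ be the matrix with $\Pi e_i=e_{\pi(i)}$. Let $F$ consist of the outer columns of $\Pi^\top Q$, which is a uniformly random frame for each $\pi$. Put
\[
Q_s=\Pi R_F\Gamma_s,\qquad L_s^\pi=Q_sD(s,a)Q_s^\top=\Pi R_FH_sR_F^\top\Pi^\top .
\]
The limit $\Pi R_F$ of $Q_s$ has the same outer columns as $Q$. So (a) follows from Theorem~\ref{thm:main}, applied for each seed. In the $B$-input setting, we supply $B=Q_sD(s,a/2)Q_s^\top$ and apply the theorem at $(Q,a/2)$. The set $\hat S$ is measurable, being the limit of the outputs for $Q_s=Q$.

For (b), it suffices to compare $(R_FH_sR_F^\top)[S]$ with $H_s[S]$ for fixed $a$ and $S$. Up to a factor tending to $1$, the determinant of the former is a finite sum $\sum_\gamma p_\gamma(R_F)s^\gamma$, with distinct real exponents $\gamma$ and polynomials $p_\gamma$. Hence the limit exists. The coefficient with $\gamma=\varphi(S)$ is non-zero at $F_0$, and so it is non-zero almost surely. This proves the lower bound.

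The two quadratic forms agree on $\{y\in\R^S\mid R_F^\top y=y\}$, which has codimension at most $12q$ in $\R^S$. In an orthonormal basis adapted to this subspace, each determinant is a common factor times the determinant of a Schur complement of order at most $12q$. The eigenvalues of both Schur complements lie in $[s^{a_n},s^{a_1}]$. This proves the upper bound.
\end{proof}

Below, $\pi$ is uniform and independent of $Q$, $a$, and the seed, and hence independent of $\hat S$. The parameter $s$ runs through the integers, and $\eta\in(0,1)$ is small. The theorems are trivial if the integer $q$ chosen in their proofs is zero, so we assume $q\ge1$.

\subsection{Cardinality-constrained DPP MAP inference}

\begin{thm}\label{thm:card}
Let $\eps\in(0,1]$. A randomized algorithm with ratio $k/n+\eps$ under the constraint $|S|\le k$, on all kernels $L\succeq I$, has cost at least $\lfloor\eps k/13\rfloor^\omega/3$.
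\end{thm}

\begin{proof}
Put $q=\lfloor\eps k/13\rfloor$ and suppose that the cost is less than $q^\omega/3$. Use the template with $\Gamma_s=I$, $a_i\in(1,1+\eta)$ for $i\le k$, and $a_i\in(0,\eta)$ for $i>k$. Then $L_s^\pi\succeq I$. With $K=\pi([k])$, Lemma~\ref{lem:hide} gives
\begin{equation}\label{eq:card}
\psi(K)\ge k,\qquad\psi(\hat S)\le|\hat S\cap K|+\eta k+12q(1+\eta).
\end{equation}
By independence, $\E|\hat S\cap K|\le k^2/n$. The value of the output divided by $\OPT$ lies in $[0,1]$, and its limit is almost surely at most $\psi(\hat S)/k$. Dominated convergence, followed by $\eta\to0$, bounds the ratio by $k/n+12q/k<k/n+\eps$.
\end{proof}

For $n\ge5k$, the theorem applies to every ratio of at least $1/4$. So it limits any replacement for the variants of \textsc{Greedy} accelerated in~\cite{Hemmi22}. The same instances give a stronger statement for the determinant itself.

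\begin{thm}\label{thm:det}
Let $n\ge2k$, $p>\ee^{-k/8}$, and $\gamma>0$, where $p$ and $\gamma$ may depend arbitrarily on $n$ and $k$. A randomized algorithm has cost at least $\lfloor k/48\rfloor^\omega/3$ if it does either of the following on all kernels $L\succeq I$.
\begin{enumerate}
\item[(a)] With probability at least $p$, it returns $S$ with $|S|\le k$ and $\det L[S]\ge\gamma\max_{|T|=k}\det L[T]$.
\item[(b)] It samples from a distribution within total variation distance $1-p$ of the $k$-DPP.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Put $q=\lfloor k/48\rfloor$, suppose that the cost is less than $q^\omega/3$, and use the previous template. By Fatou's lemma, with probability at least $p$ the algorithm succeeds on $L_s^\pi$ for infinitely many $s$. In that event, $\psi(\hat S)\ge\psi(K)$. For small $\eta$, inequality~\eqref{eq:card} and integrality then give $|\hat S\cap K|\ge k-12q\ge3k/4$. But $K$ is a uniform $k$-set independent of $\hat S$, and $|\hat S|\le n/2$. By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding63}, this event has probability at most $\ee^{-2(k/4)^2/k}=\ee^{-k/8}<p$.

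(b) An exact sample violates the inequality in (a) with probability at most $\gamma\binom nk$. So the sampler satisfies it with probability at least $p-\gamma\binom nk$, which exceeds $\ee^{-k/8}$ for small $\gamma$.
\end{proof}

\subsection{Unconstrained DPP MAP inference}
A random set obtains exactly a quarter of the optimum of the directed cut function of a matching. We realize this function as a limit of non-negative log-determinants.

\begin{thm}\label{thm:unc}
Let $\eps\in(0,1]$, and consider the unconstrained problem on all kernels with $f\ge0$. A randomized algorithm with ratio $1/4+\eps$, or a deterministic algorithm with ratio $\eps$, has cost at least $\lfloor\eps n/50\rfloor^\omega/3$.
\end{thm}

\begin{proof}
Put $q=\lfloor\eps n/50\rfloor$ and suppose that the cost is less than $q^\omega/3$. Since $q\ge1$, we have $n\ge50$. Let $p=\lfloor n/2\rfloor$. For $i\in[p]$, require $a_i\in(1,1+\eta)$ and $a_{i'}\in(-1,-1+\eta)$. If $n$ is odd, require $a_{p+1}\in(0,\eta)$. Let $\Gamma_s$ rotate each coordinate plane $(i,i')$ by the angle $\arctan s^{-1/2}$. Then $H_s$ is block diagonal, with
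\[
H_s[\{i,i'\}]=\frac1{1+s^{-1}}
\begin{bmatrix}s^{a_i}+s^{a_{i'}-1}&s^{-1/2}(s^{a_i}-s^{a_{i'}})\\ s^{-1/2}(s^{a_i}-s^{a_{i'}})&s^{a_i-1}+s^{a_{i'}}\end{bmatrix}.
\]
This is a template. The function $\varphi$ is additive over the blocks, and
\[
\varphi(\{i\})=a_i,\qquad\varphi(\{i'\})=a_i-1\in(0,\eta),\qquad\varphi(\{i,i'\})=a_i+a_{i'}\in(0,2\eta).
\]
Thus $\varphi(S)>0$ for all $S\ne\emptyset$. By Lemma~\ref{lem:hide}(b), almost surely $L_s^\pi$ satisfies $f\ge0$ for all large $s$.

Let $\mathrm{cut}_\pi(S)$ count the $i\in[p]$ with $\pi(i)\in S$ and $\pi(i')\notin S$. The same lemma gives
\[
\psi(\pi([p]))\ge p,\qquad\psi(\hat S)\le\mathrm{cut}_\pi(\hat S)+\eta n+12q(2+\eta).
\]
By independence, given $\hat S$, each pair is counted with probability $|\hat S|(n-|\hat S|)/(n(n-1))\le n/(4(n-1))$.

Let $V_s\in[0,1]$ be the value of the output on $L_s^\pi$ divided by $\OPT$ if $f\ge0$ and $\OPT>0$, and let $V_s=0$ otherwise. The ratio of the algorithm is at most $\lim\E V_s$, and almost surely $\lim V_s\le\psi(\hat S)/p$. Dominated convergence, followed by $\eta\to0$, bounds the ratio by
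\[
\frac n{4(n-1)}+\frac{24q}p\le\frac14+\frac{48.25\,q}{n-1}<\frac14+\frac{50q}n\le\frac14+\eps .
\]

For a deterministic algorithm, fix $Q$ and $a$ for which Lemma~\ref{lem:hide} holds, and then choose $\pi$ that lists the items of $\hat S$ last. Since $i<i'$, we have $\mathrm{cut}_\pi(\hat S)=0$. So the ratio is at most $24q/p<\eps$.
\end{proof}

\section{Algorithms}
This section treats the $L$-input setting without a free inverse, and it counts all operations, including linear ones.

\subsection{Greedy-type algorithms in matrix multiplication time}
\textsc{DoubleGreedy} keeps sets $S\subseteq T$, initially $\emptyset$ and $[n]$. For each item $i$ in turn, it computes
\[
\alpha_i=f_i(S),\qquad\beta_i=f(T\setminus\{i\})-f(T).
\]
It adds $i$ to $S$ with probability $\theta(\alpha_i,\beta_i)$, and otherwise removes $i$ from $T$. Here $\theta(\alpha,\beta)=\alpha_+/(\alpha_++\beta_+)$, with $x_+=\max\{x,0\}$ and $0/0=1$. Hemmi et al.~\cite{Hemmi22} derived from Jacobi's formula that $\beta_i=\log(L^{-1}/([n]\setminus T))_{i,i}$. Algorithm~\ref{alg:rec} combines their identity with the usual block recursion for Cholesky factorization.

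\begin{algorithm}[tb]
\caption{Recursive \textsc{DoubleGreedy}, started as \textsc{Decide}$([n],L,L^{-1})$}\label{alg:rec}
\begin{algorithmic}[1]
\Function{Decide}{$U,A,\bar A$}
\If{$|U|=1$} \Return $U$ with probability $\theta(\log A,\log\bar A)$, and $\emptyset$ otherwise
\EndIf
\State Split $U$ into its first half $U_1$ and its second half $U_2$
\State $S_1\gets\textsc{Decide}(U_1,A[U_1],\bar A[U_1])$
\State $S_2\gets\textsc{Decide}(U_2,(A/S_1)[U_2],(\bar A/(U_1\setminus S_1))[U_2])$
\State \Return $S_1\cup S_2$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:upper}
The unconstrained ratio $1/2$ on kernels with $f\ge0$ is attainable in $n^{\omega+\mathrm{o}(1)}$ operations. For each fixed $\eps\in(0,1)$, so is the cardinality-constrained ratio $1-1/\ee-\eps$ on kernels $L\succeq I$.
\end{prop}

\begin{proof}
Successive Schur complements compose. Hence, in each call of Algorithm~\ref{alg:rec}, $A$ is the restriction to $U$ of the Schur complement of $L$ by the items accepted so far. The same holds for $\bar A$, $L^{-1}$, and the rejected items. So the algorithm simulates \textsc{DoubleGreedy} exactly. A call makes two recursive calls of half the size and a constant number of matrix products and positive definite inversions. The total is $n^{\omega+\mathrm{o}(1)}$.

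For the second claim, we use \textsc{StochasticGreedy}~\cite{MBKVK15} with its samples drawn in advance. Draw $k$ groups of $\lceil(n/k)\log(1/\eps)\rceil$ independent uniform items. From each group in turn, add the unselected item with the largest gain, if there is one. A group meets a fixed optimal $k$-set with probability at least $1-\eps$, and its first item in that set is uniform there. So the expected gain is at least $(1-\eps)(\OPT-f(S))/k$, and the ratio is at least $1-\ee^{-(1-\eps)}\ge1-1/\ee-\eps$. The list of sampled items has length $\Ord(n)$. We apply the same recursion to the kernel indexed by this list, splitting between groups. Items that are already selected are recognized by their zero diagonal entries.
\end{proof}

Thus the exponent in Theorem~\ref{thm:unc} is optimal, and so is that in Theorem~\ref{thm:card} when $n=\Ord(k)$.

\subsection{Double greedy algorithm for well-conditioned kernels}
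When the condition number is bounded, many items can be decided from the same outdated estimates of their gains. Pan et al.~\cite{Pan14} analyzed \textsc{DoubleGreedy} with outdated gains in a parallel setting. The point here is that the errors from outdating and from estimation are both controlled by the \emph{squared} off-diagonal entries of $L$, whose sum is in turn controlled by $\OPT$.

\begin{algorithm}[tb]
\caption{\textsc{DoubleGreedy} with outdated estimates, for $\mu I\preceq L\preceq\kappa\mu I$}\label{alg:stale}
\begin{algorithmic}[1]
\State $S\gets\emptyset$, $T\gets[n]$, $\delta\gets\eps/(48\kappa^2)$
\While{$S\ne T$}
\State Compute estimates $\hat\alpha_i,\hat\beta_i$ of $\alpha_i,\beta_i$ for all $i\in T\setminus S$
\State Activate each $i\in T\setminus S$ independently with probability $\delta$
\For{each activated $i$}
\State Add $i$ to $S$ with probability $\theta(\hat\alpha_i,\hat\beta_i)$, and otherwise remove $i$ from $T$
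\EndFor
\EndWhile
\State \Return $S$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:stale}
Let $\eps\in(0,1/2)$. Suppose that $f\ge0$ and $\mu I\preceq L\preceq\kappa\mu I$ for given $\mu,\kappa>0$. Algorithm~\ref{alg:stale} has unconstrained ratio $1/2-\eps$ and takes $\Ord(\nnz(L)\,\kappa^7\eps^{-3}\log(\kappa/\eps)\log n)$ operations in expectation.
\end{thm}

\begin{proof}
Put $w_i=\sum_{j\ne i}L_{i,j}^2/\mu^2$ and $W=\sum_iw_i$.

\emph{A lower bound on the optimum.} For a set $S$ with complement $\bar S$, let $R=L[S]^{-1/2}L[S,\bar S]L[\bar S]^{-1/2}$. Since $f([n])\ge0$,
\[
2\,\OPT\ge f(S)+f(\bar S)-f([n])=-\log\det(I-RR^\top)\ge\|R\|_{\mathrm F}^2\ge\frac{\|L[S,\bar S]\|_{\mathrm F}^2}{\kappa^2\mu^2}.
\]
Averaging over a uniform $S$ gives $W\le8\kappa^2\OPT$.

\emph{The estimates.} Let $K$ be the off-diagonal part of $L[T]$. Define
\[
p_i=L[\{i\},S]\,L[S]^{-1}L[S,\{i\}],\qquad\bar p_i=(KL[T]^{-1}K)_{i,i}=L_{i,i}^2(L[T]^{-1})_{i,i}-L_{i,i}.
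\]
Since $L_{i,i}-p_i\ge\mu$ and $\bar p_i\ge0$, we have
\begin{equation}\label{eq:gains}
\alpha_i=\log\max\{L_{i,i}-p_i,\mu\},\qquad\beta_i=\log\bigl(L_{i,i}+(\bar p_i)_+\bigr)-2\log L_{i,i}.
\end{equation}
These expressions are $(1/\mu)$-Lipschitz in $p_i$ and $\bar p_i$. Each of $p_i$ and $\bar p_i$ has the form $y_i^\top M^{-1}y_i$, where $M$ is $L[S]$ or $L[T]$ and $\|y_i\|^2\le\mu^2w_i$. In particular, $p_i\le\mu w_i$. Taking $S=[n]\setminus\{i\}$ here shows that
\begin{equation}\label{eq:drop}
f_i(\emptyset)-f_i([n]\setminus\{i\})\le w_i.
\end{equation}

Let $P$ be the sum of the first $\lceil\kappa\log(1/\delta)\rceil$ terms of the series $M^{-1}=(\kappa\mu)^{-1}\sum_{j\ge0}(I-M/(\kappa\mu))^j$. Then $\|P\|\le1/\mu$ and $\|P-M^{-1}\|\le\delta/\mu$. For a standard Gaussian vector $z$, the product $(y_i^\top z)(y_i^\top Pz)$ has mean $y_i^\top Py_i$ and variance at most $2\mu^2w_i^2$. We average $\lceil\delta^{-2}\rceil$ independent copies and substitute the result in~\eqref{eq:gains}. This defines $\hat\alpha_i$ and $\hat\beta_i$, each with expected absolute error at most $3\delta w_i$.

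One vector $z$ serves all items and takes $\Ord(\nnz(L)\,\kappa\log(1/\delta))$ operations. The expected number of rounds is $\Ord(\delta^{-1}\log n)$, which gives the running time.

\emph{The error at a decision.} Let $\mathrm{err}_i=|\hat\alpha_i-\alpha_i|+|\hat\beta_i-\beta_i|$, with $\alpha_i$ and $\beta_i$ evaluated at the moment when $i$ is decided. Activation is independent of the estimates, so estimation contributes at most $6\delta w_i$ to $\E\,\mathrm{err}_i$.

By submodularity, $\alpha_i$ and $\beta_i$ are non-increasing while $i$ is undecided, and $\alpha_i+\beta_i\ge0$. In a round that begins with $i$ undecided, let $\Delta_i$ be the decrease of $\alpha_i+\beta_i$ caused by the decisions on the other items. Given the past, $\Delta_i$ is independent of whether $i$ is activated. By~\eqref{eq:drop}, the sum of $\Delta_i$ over the rounds in which $i$ stays undecided is at most $w_i$. Hence the expectation of $\Delta_i$ in the round that activates $i$ is at most $\delta w_i/(1-\delta)\le2\delta w_i$. In total, $\E\,\mathrm{err}_i\le8\delta w_i$.

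\emph{The ratio.} Let $S^*$ be optimal. Following~\cite{BFNS15}, consider $\Phi=f(S)+f(T)+2f((S^*\cup S)\cap T)$. By submodularity, accepting $i$ with probability $\theta$ changes $\Phi$ in expectation by at least
\[
\theta\alpha_i+(1-\theta)\beta_i-2\max\{\theta\beta_i,(1-\theta)\alpha_i\}.
\]
For fixed $\theta$, this expression is $2$-Lipschitz in each gain. Set $\theta=\theta(\hat\alpha_i,\hat\beta_i)$ and evaluate it at the estimates. If both are positive, it equals $(\hat\alpha_i-\hat\beta_i)^2/(\hat\alpha_i+\hat\beta_i)\ge0$. If exactly one is positive, it equals that one. Otherwise, it equals $\hat\alpha_i\ge\hat\alpha_i+\hat\beta_i\ge-\mathrm{err}_i$. So the expected change is at least $-3\,\mathrm{err}_i$.

Initially $\Phi\ge2\,\OPT$, and finally $\Phi=4f(S)$. Therefore
\[
\E f(S)\ge\tfrac12\OPT-6\delta W\ge\bigl(\tfrac12-48\delta\kappa^2\bigr)\OPT=\bigl(\tfrac12-\eps\bigr)\OPT.\qedhere
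\]
\end{proof}

\end{document}
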